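# Do Markov approximations inherit β-mixing coefficients?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series is often modeled as a Markov chain of high order. We ask whether the β-mixing coefficients of the model approach those of the series as the order grows. For every β-mixing process on a countable alphabet they do, uniformly in the lag, outside a set of orders of density zero. On a finite alphabet no orders need be excluded if $\sum_a\beta(a)<\infty$. This condition is sharp: every non-summable, subexponential bound on $\beta(a)$ admits a process whose approximations have coefficients tending to one, at every lag, along a subsequence. For real-valued data, convergence fails along every subsequence even for a Gaussian moving average.

## 1 Introduction

Guarantees for learning from dependent data are commonly stated in terms of the coefficients $\beta(a)$, which measure how far the past is from being independent of the future $a$ steps later. McDonald, Shalizi and Schervish [11, 12] proposed estimating them through a quantity $\beta^d(a)$, in which the past and the future are each cut down to $d$ observations. They proved that $\beta^d(a)\to\beta(a)$. Since the two agree for a chain of order $d$, they describe this step as a Markov approximation. Later estimators cover processes with summable coefficients [8] and geometrically ergodic Markov processes [7].

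However, $\beta^d(a)$ is computed from the true law of a window of length $2d+a-1$. Someone who fits a chain of order $d$ learns only windows of length $d+1$, and the Markov property supplies the rest. The resulting chain has its own coefficients $\beta_{[d]}(a)$. These are the numbers one obtains by calculating with the model or simulating from it. Do they converge to $\beta(a)$?

We have not found this question in the literature, and the known approximation theorems do not settle it. On a finite alphabet, β-mixing is the weak Bernoulli property, which makes the approximations converge in Ornstein's $\bar d$-distance [13]. Rates are available when the transition kernel satisfies continuity and positivity conditions [6], and they have been used to justify a bootstrap [3]. But $\bar d$ allows a small fraction of the symbols to be wrong, whereas $\beta(a)$ compares entire blocks in total variation. For autoregressive approximations, Bickel and Bühlmann [1] work with a new notion of mixing in place of the classical ones.

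We answer the question without assumptions on the kernel. For discrete data, β-mixing alone makes almost every order correct. On a finite alphabet, summability is the threshold for convergence along all orders.

Section 2 gives definitions and states the results. Section 3 proves an intermediate theorem on the $L_1$ accuracy of Markov approximations over windows longer than their memory. Section 4 proves the main results, and Section 5 discusses what remains open.

## 2 Markov approximation of β-mixing

Let $\mathbf X=\{X_t\}_{t\in\mathbb Z}$ be a stationary sequence with law $\mathbb P$, taking values in a standard Borel space $\mathcal X$. Write $\mathbf X_i^j$ for a block and $\mathbb P_i^j$ for its law. We set $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Logarithms are natural, and intervals of time contain only integers.

### 2.1 Definitions

**Definition 2.1 (β-mixing).** For $a\ge1$, let $\beta(a)$ be the total variation distance between the law of $(\mathbf X_{-\infty}^0,\mathbf X_a^\infty)$ and the product of its two marginals. Define $\beta^d(a)$ in the same way from $(\mathbf X_{-d+1}^0,\mathbf X_a^{a+d-1})$. The process is *β-mixing* if $\beta(a)\to0$.

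**Definition 2.2 (Markov approximation).** Let $\mathbb P^{[d]}$ be the law of the stationary chain of order $d$ whose blocks of length $d+1$ have law $\mathbb P_0^d$. Write $\beta_{[d]}(a)$ for its β-mixing coefficients, and set
$$e_d=\sup_{a\ge1}|\beta_{[d]}(a)-\beta(a)|.$$

We also use the mutual information $\mathcal I\in[0,\infty]$ between $\mathbf X_{-\infty}^0$ and $\mathbf X_1^\infty$, and the absolute continuity condition
$$\mathbb P\ll\mathbb P_{-\infty}^0\otimes\mathbb P_1^\infty. \tag{AC}$$
Finiteness of $\mathcal I$ implies (AC).

### 2.2 Results

The first result needs no mixing rate.

**Theorem 2.3.** *Let $\mathbf X$ be β-mixing. If $\mathcal X$ is countable, or more generally if (AC) holds, then*
$$\frac1N\sum_{d=1}^N e_d\to0.$$
*Equivalently, $e_d\to0$ along a set of orders of density one.*

The conclusion survives estimation. Let $\widehat{\mathbb P}_n$ be the law of the periodic extension of the sample $\mathbf X_1^n$, shifted uniformly at random. On a finite alphabet, $\widehat{\mathbb P}_n^{[d]}$ is the usual chain fitted from cyclic transition counts. Call its coefficients $\widehat\beta_{[d]}(a)$.

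**Corollary 2.4.** *Let $\mathbf X$ be β-mixing on a finite alphabet, and let $D_n\uparrow\infty$ with $D_n=o(\log n)$. Then, almost surely,*
$$\frac1{D_n}\sum_{d=D_n}^{2D_n-1}\ \sup_{a\ge1}|\widehat\beta_{[d]}(a)-\beta(a)|\to0.$$

The next two theorems determine when averaging over orders is unnecessary in Theorem 2.3.

**Theorem 2.5.** *If $\mathbf X$ is β-mixing and $\mathcal I<\infty$, then $e_d\to0$. On an alphabet of $K\ge2$ letters,*
$$\mathcal I\le\log2+4\log K\Big(1+\sum_{a\ge1}\beta(a)\Big),$$
*so $\sum_a\beta(a)<\infty$ implies $e_d\to0$.*

**Theorem 2.6.** *Let $r$ be positive and nonincreasing, with $\sum_a r(a)=\infty$ and $a^{-1}\log r(a)\to0$. Let $\epsilon_N\downarrow0$. There are a β-mixing process on 24 letters and an infinite set $\mathcal E$ of orders such that:*

1. *$\beta(a)\le r(a)$ for every $a$;*
2. *for every $a$, $\beta_{[d]}(a)\to1$ as $d\to\infty$ in $\mathcal E$;*
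3. *$|\mathcal E\cap[1,N]|\ge\epsilon_NN$ for infinitely many $N$.*

For example, one can have $\beta(a)\le10^{-6}/(a\log(a+1))$ while arbitrarily high orders report nearly maximal dependence. Part 3 shows that "density one" in Theorem 2.3 cannot be improved by any rate.

Finally, smooth densities and fast mixing cannot replace (AC).

**Proposition 2.7.** *Let $X_t=\zeta_t-\zeta_{t-1}$, where the $\zeta_t$ are IID standard normal. Then $\beta(a)=0$ for $a\ge2$. For all large $d$, however, $\beta_{[d]}(a)\ge1/70$ for every $a\le d/10$.*

## 3 $L_1$ convergence of Markov approximations

The usual way to compare $\mathbb P$ with $\mathbb P^{[d]}$ is through relative entropy, which is governed by the convergence of conditional entropies [4]. Del Junco and Rahe [5] showed that sufficiently fast convergence implies the weak Bernoulli property. Entropy will suffice for Theorem 2.5. When $\mathcal I=\infty$, rare events can dominate these expectations, so here we work with the log-likelihood ratios themselves. Their sum over the order $d$ telescopes.

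Consider a stationary law whose blocks have densities with respect to the powers of some measure on $\mathcal X$. For an interval $A$, let $p(A)$ be the density of that block evaluated at the process, with $p(\emptyset)=1$. For consecutive intervals $A,B,C$, with juxtaposition denoting union, define the information density
$$i(A;C\mid B)=\log\frac{p(ABC)\,p(B)}{p(AB)\,p(BC)}.$$
We omit $B$ when it is empty, and abbreviate $i_{l,m}=i([-l+1,0];[1,m])$.

**Theorem 3.1.** *Let $P_n$ be stationary laws with densities as above, and let $D=D_n\to\infty$. Suppose that*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{l,m\le6D}P_n(i_{l,m}>M)=0, \tag{1}$$
*and that, for every $\eta>0$,*
$$\sup_{D/3\le l,m,l',m'\le6D}P_n(|i_{l,m}-i_{l',m'}|>\eta)\to0. \tag{2}$$
*Then*
$$\frac1D\sum_{d=D}^{2D-1}\big\|(P_n^{[d]})_1^{6D}-(P_n)_1^{6D}\big\|_{TV}\to0.$$

We need a form of Pinsker's inequality that ignores a bad event.

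**Lemma 3.2.** *Let $P,Q$ have densities $p,q$, and let $\Lambda=\log(p/q)$. Then $P(\Lambda<-x)\le e^{-x}$. For any event $G$,*
$$\|P-Q\|_{TV}\le P(G^c)+\sqrt{2\,\mathbb E_P[\Lambda\mathbf 1_G]+2P(G^c)}.$$

*Proof.* Since $\mathbb E_Pe^{-\Lambda}\le1$, the first claim is Markov's inequality. Put $\psi(y)=y-1+e^{-y}\ge0$. Differentiation gives $(1-e^{-y})_+^2\le2\psi(y)$. Also,
$$\mathbb E_P[\psi(\Lambda)\mathbf 1_G]\le\mathbb E_P[\Lambda\mathbf 1_G]+P(G^c).$$
Now use $\|P-Q\|_{TV}=\mathbb E_P(1-e^{-\Lambda})_+$ and apply Cauchy–Schwarz on $G$. ∎

Since $p(AB)p(BC)/p(B)$ is a probability density, the first claim applies to every information density. Their negative parts are therefore bounded in $L_2$ by an absolute constant.

*Proof of Theorem 3.1.* Work under $P_n$ on the window $[1,6D]$. The log-likelihood ratio of $P_n$ to $P_n^{[d]}$ is
$$\Lambda_d=\sum_{c=1}^{6D-d-1}i\big([1,c];\{c+d+1\}\mid(c,c+d]\big).$$
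For fixed $c$, the summands telescope in $d$. Hence
$$\sum_{d=D}^{2D-1}\Lambda_d=\sum_{c=1}^{5D-1}T_c, \tag{3}$$
where
$$T_c=i\big([1,c];\,(c+D,\min(c+2D,6D)]\mid(c,c+D]\big).$$

Call the multiples of $\lfloor D/3\rfloor$ in the window *grid points*. For large $D$ there are at most 20 of them. Given $c$, choose a grid point $g\in[c+D/3,c+2D/3]$. Split the window into
$$A=[1,c],\quad B=(c,g],\quad B'=(g,c+D],\quad C=(c+D,\min(c+2D,6D)]$$
and a remainder $E$, possibly empty. Expanding the logarithms gives two identities:
$$T_c=i(AB;B'C)-i(B;B'C)-i(AB;B')+i(B;B'), \tag{4}$$
$$T_c=i(AB;B'CE)-i(AB;B')-i(B;C\mid B')-i(AB;E\mid B'C). \tag{5}$$

All four terms in (4) are taken across the cut at $g$, with at least $D/3$ observations on each side. By (2) and stationarity, $T_c\to0$ in probability, uniformly in $c$.

The first term in (5) depends on $c$ only through $g$. Let
$$G=\{i([1,g];(g,6D])\le M\text{ for every grid point }g\}.$$
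Given $\epsilon>0$, condition (1) lets us fix $M>0$ so that $P_n(G^c)\le\epsilon$ for all large $n$. On this single event, (5) bounds every $T_c^+$ by $M$ plus the negative parts of three information densities. Thus the variables $T_c^+\mathbf 1_G$ are bounded in $L_2$, uniformly in $c$ and $n$. It follows that $\sup_c\mathbb E[T_c^+\mathbf 1_G]\to0$.

By (3),
$$\limsup_n\frac1D\sum_{d=D}^{2D-1}\mathbb E[\Lambda_d\mathbf 1_G]\le0.$$
Lemma 3.2 and Jensen's inequality now bound the upper limit of the average total variation distance by $\epsilon+\sqrt{2\epsilon}$. Let $\epsilon\to0$. ∎

## 4 Proofs

### 4.1 Convergence

The first lemma passes from one finite window to all lags.

**Lemma 4.1.** *If $\mathbf X$ is β-mixing, there are $\eta_d\to0$ such that every stationary chain $Q$ of order $d$, with coefficients $\beta_Q$, satisfies*
$$\sup_a|\beta_Q(a)-\beta(a)|\le3\|Q_1^{3d}-\mathbb P_1^{3d}\|_{TV}+\eta_d.$$

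*Proof.* Call the total variation distance $\Delta$. By the Markov property, $\beta_Q(a)$ equals its $d$-dimensional version. For $a\le d$, the two blocks fit in a window of length $3d$. Comparing their joint law and its two marginals gives $|\beta_Q(a)-\beta^d(a)|\le3\Delta$.

If $b\le d$ and $a>b$, monotonicity places both $\beta_Q(a)$ and $\beta(a)$ in $[0,\beta(b)+3\Delta]$. We may therefore take
$$\eta_d=\min_{b\le d}\Big\{\beta(b)+\max_{a\le b}\big(\beta(a)-\beta^d(a)\big)\Big\}.$$
This tends to zero because $\beta^d(a)\uparrow\beta(a)$ for each $a$ [11]. ∎

The second lemma controls information by β. Connections among the weak Bernoulli property, absolute continuity and information are classical; see [2, 9]. We prove the form we need.

**Lemma 4.2.** *For countable $\mathcal X$, all $l,m,a\ge1$ and all $\delta>0$,*
$$\mathbb P\big(i_{l,m}>\log(2/\delta)\big)\le2\beta(a)+\sum_{y\in\mathcal X^{a-1}}\min\{\delta,\mathbb P(\mathbf X_1^{a-1}=y)\}.$$

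*Proof.* Put $U=\mathbf X_{-l+1}^0$, $Y=\mathbf X_1^{\min(a-1,m)}$ and $Z=\mathbf X_a^m$, allowing empty blocks. Since $\mathbb P(Y\mid U,Z)\le1$,
$$i_{l,m}\le\log\frac{\mathbb P(U,Z)}{\mathbb P(U)\mathbb P(Z)}-\log\mathbb P(Y\mid Z). \tag{6}$$
The set where the ratio exceeds 2 has product measure at most half its joint measure. Its probability is therefore at most $2\beta(a)$. Moreover,
$$\mathbb P\{\mathbb P(Y\mid Z)<\delta\}\le\sum_y\min\{\delta,\mathbb P(Y=y)\}.$$
Extending $Y$ to length $a-1$ can only increase this sum. ∎

*Proof of Theorem 2.3.* First suppose $\mathcal X$ is countable. Choosing $a$ large and then $\delta$ small in Lemma 4.2 shows that
$$\tau(M):=\sup_{l,m}\mathbb P(i_{l,m}>M)\to0.$$
Let $R=\mathbb P_{-\infty}^0\otimes\mathbb P_1^\infty$. Every cylinder event $S$ satisfies $\mathbb P(S)\le e^MR(S)+\tau(M)$. Approximation under $\mathbb P+R$ extends this to all events, which proves (AC).

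Now assume only (AC), and let $f=d\mathbb P/dR$. By induction on their length, blocks have densities with respect to powers of the law of $X_0$. We have
$$e^{i_{l,m}}=\mathbb E_R[f\mid\mathbf X_{-l+1}^m].$$
These variables are uniformly integrable under $R$, which gives (1) for $P_n=\mathbb P$. They converge to $f$ in $L_1(R)$ as $l,m\to\infty$. Since $0<f<\infty$ almost surely under $\mathbb P$, we get $i_{l,m}\to\log f$ in $\mathbb P$-probability. This gives (2).

Theorem 3.1 and Lemma 4.1 yield $D^{-1}\sum_{D\le d<2D}e_d\to0$. Summing over dyadic ranges finishes the proof. ∎

*Proof of Corollary 2.4.* We use the theorem of Marton and Shields [10]. For a finite-alphabet β-mixing process of entropy rate $h$, it says that the empirical law of $k_n$-blocks approaches the true law in total variation almost surely, provided $k_n$ is nondecreasing and $k_n\le(\log n)/(h+\epsilon)$ for some $\epsilon>0$.

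Take $k_n=12D_n$. Cyclic counting changes the empirical law by at most $k_n/n$. Fix a sample path on which the resulting distance $\Delta_n$ tends to zero.

For every interval $A$ of length at most $k_n$,
$$\widehat{\mathbb P}_n\big(|\log\widehat p(A)-\log p(A)|>\eta\big)\le\frac{2\Delta_n}{1-e^{-\eta}}.$$
So the empirical and true versions of $i_{l,m}$ differ by $o(1)$ in $\widehat{\mathbb P}_n$-probability, uniformly in $l,m\le6D_n$. Events concerning the true versions have probabilities within $\Delta_n$ under the two laws. Thus (1) and (2) pass from $\mathbb P$ to $\widehat{\mathbb P}_n$. Apply Theorem 3.1, the triangle inequality and Lemma 4.1. ∎

*Proof of Theorem 2.5.* Let $\iota_k\ge0$ be the conditional mutual information between $X_0$ and $X_k$ given $\mathbf X_1^{k-1}$. The chain rule gives the standard identity $\mathcal I=\sum_kk\iota_k$. It also shows that the relative entropy of $\mathbb P$ with respect to $\mathbb P^{[d]}$ on $[1,3d]$ is
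$$\sum_{k>d}(3d-k)_+\,\iota_k\le2\sum_{k>d}k\iota_k\to0.$$
Pinsker's inequality and Lemma 4.1 give $e_d\to0$.

On $K$ letters, take $\delta=K^{-2(a-1)}$ in Lemma 4.2. Then
$$\mathbb P\big(i_{l,m}>\log2+2(a-1)\log K\big)\le2\beta(a)+K^{1-a}.$$
Integrate this tail bound and use $\mathcal I=\sup_{l,m}\mathbb E\,i_{l,m}$. ∎

### 4.2 Sharpness

We hide dependence in parity checks, a device familiar from secret sharing. An event of probability $1/L$ will force $L$ checks to hold, and a gap of length proportional to $L$ will erase all of them. The Markov approximation will remember only about $\log_2L$ checks at a time. It will then mistake common chance runs for the rare event.

The next lemma isolates this effect. For $L=2^k$ with $k\ge2$, let $\nu_L$ be the law on $\{\pm1\}^L$ that gives all plus signs with probability $1/L$, and independent fair signs otherwise.

**Lemma 4.3.** *Generate $Y_1,\dots,Y_L$ successively, drawing each sign from its $\nu_L$-conditional law given the preceding $k-1$ signs, or all preceding signs if there are fewer. Let $\xi$ be the sign following the first $k-1$ consecutive plus signs in $Y_1,\dots,Y_{L-1}$, with $\xi=0$ if there is no such run. Then $\mathbb E\xi\ge1/9$. For independent fair signs, $\mathbb E\xi=0$.*

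*Proof.* The conditional probability of a plus is always at least $1/2$. After $k-1$ plus signs it equals
$$\frac{2-1/L}{3-2/L}\ge\frac23.$$
By monotone coupling, it suffices to show that fair signs contain the run with probability at least $1/3$.

Let $H$ count occurrences of a minus followed by $k-1$ plus signs among $L-1$ fair signs. Its mean is $\mu=(L-k)/L\ge1/2$. Occurrences cannot overlap, so $\mathbb EH^2\le\mu+\mu^2$. Hence $\mathbb P(H>0)\ge\mu/(1+\mu)\ge1/3$.

The last claim holds because a fair sign following a stopping time is fair. ∎

We now construct the process. Replacing $r(a)$ by $\min\{r(a),1/a\}$ preserves the hypotheses, by Cauchy condensation. We may thus assume $r(a)\to0$.

**Alphabet and channels.** Let $X_t=(s_t,z_t,x_t^-,x_t^+)$. The *environment* $\omega_t=(s_t,z_t)$ is IID uniform on $\{0,1\}\times\{0,1,2\}$, and $x_t^\pm$ are signs.

For each $j\ge1$, called a *channel*, say that $t$ is a *right $j$-site* if $s_{t-j}\cdots s_t=01^j$. It is a *left $j$-site* if $s_t\cdots s_{t+j}=1^j0$. Different channels have disjoint sets of right sites and disjoint sets of left sites.

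Let $F_{j,a}$ be the event that the first and the last $\lfloor(a-1)/2\rfloor$ positions of $[1,a-1]$ each contain at least $\theta_ja$ left $j$-sites and at least $\theta_ja$ right $j$-sites. Chernoff's bound on disjoint blocks gives constants $\theta_j,C_j>0$ such that $\mathbb P(F_{j,a}^c)\le C_je^{-\theta_ja}$ for all $a$.

**Sizes.** Choose a finitely supported, rational probability vector $\pi_j$ on $\{2,3,\dots\}$ such that, for all $a$,
$$2\sum_k\pi_j(k)2^{-k}\Big(\mathbf 1\{2^k>\theta_ja\}+C_je^{-\theta_ja}\Big)\le2^{-j}r(a). \tag{7}$$

To see that this is possible, put $a_k=\lceil2^k/\theta_j\rceil$. Condensation and summation by parts give
$$\sum_k2^k\big(r(a_k)-r(a_{k+1})\big)=\infty.$$
For any $k_0$, we can therefore support $\pi_j$ on $k\ge k_0$ and require
$$\pi_j(k)\le2^{-j-2}\,2^k\big(r(a_k)-r(a_{k+1})\big).$$
The indicator terms in (7) then total at most $2^{-j-1}r(a)$, by telescoping. So do the exponential terms if $k_0$ is large, because $\inf_ar(a)e^{\theta_ja}>0$.

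**Markers.** Group the channels into successive *stages* containing $1,2,3,\dots$ channels. For stage $J$, let $M$ be a common denominator of its vectors $\pi_j$, and let $L_*$ be the largest $2^k$ they use. Take a large integer $n$, to be fixed at the end. Let $D$ be the largest multiple of 8 not exceeding $3^{n+1}/M$, and put
$$w=\lfloor D/(64L_*)\rfloor.$$
We require $D$ to increase with $J$, and $D/8$ to exceed $n$ and every channel index in the stage.

A *marker* is a word $2b_1\cdots b_n$ with binary $b_i$. Assign $M\pi_j(k)$ markers to each pair $(j,k)$ of the stage, using no word twice. A marker assigned to $(j,k)$ starts at a given position of $z$ with probability at most $\pi_j(k)/D$.

**Rows.** Each occurrence of such a marker, starting at $c$, defines a *gadget* with $L=2^k$ *rows*. Deal the right $j$-sites in $(c,\infty)$ cyclically to the rows, moving outward from $c$. Do the same with the left $j$-sites in $(-\infty,c]$.

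For row $m$, let $v_m$ be its smallest right site $t$ with $z_t=2$ in
$$c+D/2+\big(4mw,\,(4m+1)w\big]. \tag{8}$$
Let $u_m$ be its largest left site in
$$c-D/2+\big((4m+4k-3)w,\,(4m+4k-2)w\big]. \tag{9}$$
The row is *active* if both exist and its *span* $[u_m,v_m]$ contains no other complete occurrence of a marker of channel $j$. Our choice of $w$ gives
$$[c-3D/8,\,c+D/2]\subseteq[u_m,v_m]\subseteq[c-D/2,\,c+5D/8]. \tag{10}$$
An active row *uses* the signs $x_t^-$ at its left sites in the span, and $x_t^+$ at its right sites in the span. Their product is its *parity* $Y_m$.

The construction has two properties.

*Locality.* Whether $[u,v]$ is the span of a given active row, and which signs that row uses, depend only on $\omega_u,\dots,\omega_v$. This holds because sites are recognized and dealt outward from $c$.

*Disjointness.* No sign is used twice. Only gadgets of the same channel, at $c<c'$, need checking. If two of their rows shared a left sign, the second row's span would contain the marker at $c$. If they shared a right sign, the first row would end at some $v>c'$ with $z_v=2$, so its span would contain the entire marker at $c'$. Either case contradicts activity.

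**The law.** Given $\omega$, *flag* each gadget independently with probability $1/L$. In every active row of a flagged gadget, draw the signs uniformly subject to having parity $+1$. Do this independently across rows, and make all other signs independent and fair. The resulting process is stationary.

A row uses signs at both ends of its span. It therefore constrains an interval $W$ only when its span lies in $W$. Let $R_g(W)$ be the set of active rows of gadget $g$ with span in $W$. By locality and disjointness, the block on $W$ has density
$$p(W)=\prod_g\Big[1-\frac1{L_g}+\frac1{L_g}\prod_{m\in R_g(W)}(1+Y_{g,m})\Big] \tag{11}$$
with respect to the uniform law. Each factor is a marginal density of $\nu_{L_g}$. Only finitely many factors differ from one.

**Lemma 4.4.** *For any choice of the integers $n$ as above, $\beta(a)\le r(a)$ for all $a$.*

*Proof.* Call a row *bad* if it is active, its gadget is flagged, $u_m\le0$, $v_m\ge a$, and it uses no sign in the gap $[1,a-1]$. Resample all signs of bad rows independently and fairly.

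Given the environment and flags, the signs outside the gap are now constrained only by rows lying wholly in $(-\infty,0]$ or wholly in $[a,\infty)$. By locality, the modified past and future are independent and have their original marginal laws. Thus $\beta(a)$ is at most the probability that a bad row exists.

Consider a gadget of channel $j$ at $c$. One of the two halves of the gap lies entirely in $(-\infty,c]$ or entirely in $(c,\infty)$. If $F_{j,a}$ holds and $L\le\theta_ja$, that half contains a site of every row, so no row is bad.

By (10), at most $2D$ positions $c$ can produce a bad row. The markers and flags are independent of $s$. The probability of a bad row in channel $j$ is therefore at most the left side of (7). Sum over $j$. ∎

*Proof of Theorem 2.6.* Part 1 is Lemma 4.4. Fix a stage $J$ and an order $d\in[D,D+w]$. On $[-d+1,d]$, the density of $\mathbb P^{[d]}$ is
$$p([-d+1,0])\prod_{t=1}^d\frac{p([t-d,t])}{p([t-d,t-1])}.$$
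By (11), this factors over gadgets. For fixed $\omega$, a gadget contributes an initial density for some of its parities, followed by conditional densities introducing one parity at a time. Its factor therefore integrates to one. By disjointness, the environment remains uniform under $\mathbb P^{[d]}$, and the gadgets' parity vectors are conditionally independent.

Call a gadget *good* if it belongs to stage $J$, has $|c|\le D/4$, and has all its rows active. Let $G$ be the number of good gadgets. By (10), their spans lie in $[-d+1,d]$ and contain both 0 and 1. In particular, they can be identified from the environment in this window.

For a good gadget, (8) gives
$$v_m-d\in c-D/2+\big((4m-1)w,\,(4m+1)w\big].$$
Comparison with (9) shows that $[v_m-d,v_m]$ contains exactly the spans of rows $\max(1,m-k+1),\dots,m$. Its parities consequently have the law in Lemma 4.3. Given $\omega$, the good gadgets supply independent statistics $\xi_g\in[-1,1]$, each with mean at least $1/9$.

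The product of the two half-window laws has density $p([-d+1,0])\,p([1,d])$. This involves no sign used by a good gadget. Under the product law, the environment is again uniform, and the $\xi_g$ are conditionally independent with mean zero. Apply Chebyshev's inequality to the event $\{\sum_g\xi_g>G/18\}$ under both laws. We obtain
$$\beta_{[d]}(1)\ge1-2\,\mathbb E\min\{1,324/G\},\qquad D\le d\le D+w. \tag{12}$$

It remains to make $G$ large. Hold the stage fixed and let $n\to\infty$. Its markers cannot overlap, occurrences on disjoint intervals are independent, and $n/D\to0$. By convergence of joint factorial moments, the marker positions of its $J$ channels, divided by $D$, converge to independent Poisson processes of rate one. Each channel thus has limiting probability $e^{-2}/2$ of having exactly one marker start in $[-D,D]$, with that start in $[-D/4,D/4]$.

Also, with probability tending to one, every interval of length $w$ in $[-D,D]$ contains, for each $j$ in the stage, a stretch on which $s=(01^j)^{L_*}0$ and $z\equiv2$. Indeed, these patterns are fixed while $w$ grows in proportion to $D$. Such a stretch supplies a left and a right site for every row, so all the required endpoints exist.

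It follows that
$$\limsup_{n\to\infty}\mathbb E\min\{1,324/G\}\le b_J:=\mathbb E\min\{1,324/B_J\},$$
where $B_J$ is binomial with parameters $J$ and $e^{-2}/2$. Note that $b_J\to0$.

Fix $n$ so large that the expectation in (12) is at most $b_J+1/J$ and $w/(D+w)\ge\epsilon_{D+w}$. The latter is possible because $w/D\to1/(64L_*)$. Let $\mathcal E$ be the union of the intervals $[D,D+w]$ over all stages. This proves part 3, and part 2 for $a=1$.

For general $a$, apply (6) to $\mathbb P^{[d]}$ with $l=d$ and $m=d+a-1$. Use the identity $1-\|P-Q\|_{TV}=\mathbb E_P\min\{1,q/p\}$, and split according to whether $\mathbb P^{[d]}(Y\mid Z)\ge\delta$. For $0<\delta<1$, this gives
$$1-\beta_{[d]}(a)\le\delta^{-1}\big(1-\beta_{[d]}(1)\big)+24^{a-1}\delta.$$
Let $d\to\infty$ in $\mathcal E$, and then let $\delta\to0$. ∎

### 4.3 The Gaussian example

*Proof of Proposition 2.7.* The blocks $\mathbf X_{-\infty}^0$ and $\mathbf X_2^\infty$ use disjoint innovations, so $\beta(2)=0$.

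The approximation is a Gaussian autoregression. Its autocovariances satisfy $\gamma(0)=2$, $\gamma(1)=-1$ and $\gamma(k)=0$ for $2\le k\le d$. Solving the Yule–Walker equations gives
$$\sum_{j=0}^d\phi_j\gamma(k-j)=0\quad(k\ge1),\qquad\phi_j=1-\frac j{d+1}.$$
The equations with $k>d$ say that
$$\phi(z)\sum_{l\ge0}\gamma(d+1+l)z^l=\frac1{d+1},\qquad\phi(z)=\sum_{j=0}^d\phi_jz^j.$$
Modulo $z^{d+2}$, we have $\phi(z)=(1-\rho z)/(1-z)^2$, where $\rho=1+1/(d+1)$. Hence, for $|k|\le2d$,
$$\gamma(k)=2C(k)-C(k-1)-C(k+1),$$
where
$$C(k)=\mathbf 1\{k=0\}-\frac{\rho^{|k|-d-2}}{d+1}\,\mathbf 1\{|k|\ge d+2\}.$$

Define $S_t$ by $S_0=0$ and $S_t-S_{t-1}=X_t$. By summation by parts, linear combinations of the $S_t$ whose weights sum to zero have covariances computed from $C$, as long as all indices lie in an interval of length $2d$. With $m=\lfloor d/10\rfloor$, put
$$U=\sum_{-7m<t\le-6m}S_t-\sum_{-m<t\le0}S_t,\qquad V=\sum_{6m<t\le7m}S_t-\sum_{m<t\le2m}S_t.$$
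Then $U$ depends only on $\mathbf X_{-\infty}^0$, and $V$ only on $\mathbf X_m^\infty$. Both have variance $2m$.

For large $d$, only the two outer blocks contribute to the covariance, which is at most $-m^2/(d+1)$. The correlation is therefore eventually at most $-1/21$. The event $\{UV<0\}$ has probability at least $1/2+\pi^{-1}\arcsin(1/21)$ under the joint law, and $1/2$ under the product law. The difference exceeds $1/70$. ∎

## 5 Discussion

The truncated coefficient $\beta^d(a)$ increases to $\beta(a)$, but the coefficient of the order-$d$ model can overshoot by almost one. For discrete β-mixing processes, such failures are confined to a vanishing proportion of orders. Corollary 2.4 gives a remedy on finite alphabets: fit a range of orders and average their mixing curves.

It was suggested in [11] that the speed of $\beta^d(a)\to\beta(a)$ might be governed by the tail of the sequence $\beta$. For Markov models, Theorems 2.5 and 2.6 show that the tail decides whether convergence is guaranteed. It gives no uniform speed for either approximation. To see this, let $X_t=\zeta_t\zeta_{t-1}$, where the $\zeta_t$ are IID signs with mean $\eta>0$. Then $\beta(2)=0$. The past and the future each determine $\zeta_0$ by the law of large numbers, so $\beta(1)\ge(1-\eta^2)/2$. Yet for fixed $d$, both $\beta^d(1)$ and $\beta_{[d]}(1)$ tend to zero with $\eta$, because the block laws become uniform.

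Two questions remain. We do not know exactly which sets of density zero can occur as exceptional orders. We also lack a necessary and sufficient condition on general state spaces: Proposition 2.7 shows that (AC) cannot be dropped, but a Markov process can violate (AC) and still equal its own approximations.
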